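# Spectral and conic radii of cone-preserving matrices: short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a compact set of matrices with a common invariant cone $K\subset\mathbb R^n$, Protasov, Jungers and Blondel proved that the joint conic radius approximates the joint spectral radius within a factor $\alpha(K)\ge 1/n$. They obtained a similar estimate for the subradius when a second invariant cone is embedded in $K$. We give short self-contained proofs of these results, with the same hypotheses and constants. The bound $1/n$ follows from maximizing a determinant, and the estimate for the subradius from comparing two vectors. For two standard pairs of cones, we also replace the constant for the subradius by its square root.

## 1 Introduction

Let $\mathcal M$ be a nonempty compact set of real $n\times n$ matrices, and let $\mathcal M_k$ consist of the products of $k$ factors from $\mathcal M$. The fastest and slowest growth rates of these products are the *joint spectral radius* [16] and the *joint spectral subradius* [11]:

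$$
\hat\rho(\mathcal M)=\lim_{k\to\infty}\ \max_{B\in\mathcal M_k}\|B\|^{1/k},\qquad
\check\rho(\mathcal M)=\lim_{k\to\infty}\ \min_{B\in\mathcal M_k}\|B\|^{1/k}. \tag{1}
$$

The choice of norm is immaterial. For a single matrix $A$, both numbers equal the spectral radius $\rho(A)$, by Gelfand's formula.

These quantities are hard to compute. For instance, it is undecidable whether $\hat\rho\le1$ [7]. For matrices with a common invariant cone $K$, Protasov, Jungers and Blondel [15] introduced two approximations, $\hat\sigma$ and $\check\sigma$, that are accessible to conic programming. Their main result consists of the relations

$$
\tfrac1n\,\hat\sigma\ \le\ \alpha(K)\,\hat\sigma\ \le\ \hat\rho\ \le\ \hat\sigma,
\qquad\qquad
\check\sigma\ \le\ \check\rho\ \le\ \beta(K,K')\,\check\sigma . \tag{2}
$$

The second chain requires another invariant cone $K'$ embedded in $K$. All definitions are recalled in Section 3. The relations (2) are Theorems 4, 5 and 7 of [15], in the numbering of the preprint version, which we use throughout. The first chain extends a bound of Blondel and Nesterov for nonnegative matrices [5] and the dimension bound for the ellipsoidal norm method [1, 6]. The second has been applied to the continuity of the subradius [13] and to feedback stabilization [14].

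The only proofs of (2) for general cones that we know are those of [15]. They have two substantial steps, and we replace both.

The first is the inequality $\alpha(K)\ge1/n$. In [15] it rests on a lemma about caps of minimal volume, the Minkowski–Radon theorem on centers of gravity, and an induction over the faces of $K$. We instead take a basis of maximal determinant and add up its vectors. This choice of basis is due to Auerbach [2], and is known in online optimization as a barycentric spanner [3]. Epperlein and Wirth [9] have applied Auerbach bases to the joint spectral radius for another purpose, namely to bound matrix entries after a change of coordinates.

The second is the inequality $\check\rho\le\beta\check\sigma$. In [15] one builds an unbounded invariant convex set from products of all lengths, shows that it avoids the origin, and locates a suitable vector by a supporting hyperplane and a homothety. (Related sets underlie the extremal antinorms of [10].) We show that no construction is needed, because every nonzero vector of $K'$ is suitable.

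The remaining ingredients are known, and we include their proofs. They are bounds of Collatz–Wielandt type [8, 17] and the deduction of $\alpha\hat\sigma\le\hat\rho$ from the definition of $\alpha$.

**Outline.** Section 2 contains one standard lemma. The relations (2) are proved in Section 3. Section 4 gives their consequences for computation and the improved constant for two pairs of cones. The appendix, which is not needed for (2), recovers the exact values of $\alpha$ found in [15].

## 2 Notation and auxiliary results

Throughout, $K\subset\mathbb R^n$ is a closed convex cone that has nonempty interior and contains no line. The notation $x\ge y$ stands for $x-y\in K$, and $x>y$ for $x-y\in\operatorname{int}K$. The cone is *invariant* for $\mathcal M$ if $AK\subset K$ for every $A\in\mathcal M$. All products of such matrices preserve the order $\ge$. We write $|\cdot|$ for the Euclidean norm and put $\mathcal M_0=\{I\}$.

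Each vector $e>0$ defines a norm

$$
\|x\|_e=\min\{t\ge0:\ -te\le x\le te\},
$$

and $0\le x\le y$ implies $\|x\|_e\le\|y\|_e$.

**Lemma 1.** *Let $K$ be invariant for $\mathcal M$, and let $\lambda\ge0$.*

*a) If $v>0$ and $Av\le\lambda v$ for all $A\in\mathcal M$, then $\hat\rho\le\lambda$.*

*b) If $v\ge0$, $v\ne0$ and $Av\ge\lambda v$ for all $A\in\mathcal M$, then $\check\rho\ge\lambda$.*

*Proof.* a) If $-v\le x\le v$, then $-\lambda v\le Ax\le\lambda v$. Thus $\|A\|_v\le\lambda$, and $\|B\|_v\le\lambda^k$ for $B\in\mathcal M_k$.

b) For $B\in\mathcal M_k$ we have $0\le\lambda^kv\le Bv$. Hence $\lambda^k\|v\|_e\le\|B\|_e\|v\|_e$ for any fixed $e>0$. $\square$

Since the powers of a matrix are among the products in (1), we also have

$$
\check\rho(\mathcal M)\le\rho(A)\qquad\text{for every }A\in\mathcal M. \tag{3}
$$

## 3 Main results

The three definitions in this section come from [15].

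**Definition 1.** If $K$ is invariant for $\mathcal M$, the *joint conic radius* and the *joint conic subradius* are

$$
\begin{aligned}
\hat\sigma(\mathcal M)&=\inf\{\lambda\ge0:\ \text{some } v>0 \text{ satisfies } Av\le\lambda v\text{ for all }A\in\mathcal M\},\\
\check\sigma(\mathcal M)&=\sup\{\lambda\ge0:\ \text{some } v\in K\setminus\{0\} \text{ satisfies } Av\ge\lambda v\text{ for all }A\in\mathcal M\}.
\end{aligned}
$$

In these terms, Lemma 1 says that $\hat\rho\le\hat\sigma$ and $\check\sigma\le\check\rho$. It remains to prove the reverse estimates.

### 3.1 The joint spectral radius

**Definition 2.** We denote by $\alpha(K)$ the largest $\alpha\ge 0$ with the following property: every nonempty compact convex set $G\subset K$ contains a point $v$ such that $\alpha x\le v$ for all $x\in G$.

The largest value exists because each $G$ is compact and $K$ is closed.

**Theorem 1** ([15, Theorem 4])**.** *If $K$ is invariant for $\mathcal M$, then $\alpha(K)\,\hat\sigma\le\hat\rho\le\hat\sigma$.*

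We follow the argument of [15], using an orbit directly in place of a Rota–Strang norm [16].

*Proof.* We may assume $\alpha=\alpha(K)>0$. Fix $q>\hat\rho$ and a vector $e>0$. By (1), the vectors $q^{-k}Be$, with $k\ge0$ and $B\in\mathcal M_k$, form a bounded subset of $K$. Their closed convex hull $G$ is compact, contains $e$, and satisfies $q^{-1}AG\subset G$ for all $A\in\mathcal M$.

Take $v\in G$ as in Definition 2. Since $e$ and $q^{-1}Av$ lie in $G$, we have $v\ge\alpha e>0$ and $Av\le(q/\alpha)v$ for all $A\in\mathcal M$. Thus $\alpha\hat\sigma\le q$, and we let $q\downarrow\hat\rho$. $\square$

**Theorem 2** ([15, Theorem 5])**.** *Every cone $K\subset\mathbb R^n$ as in Section 2 satisfies $\alpha(K)\ge1/n$.*

*Proof.* Let $G\subset K$ be nonempty, compact and convex. We may assume $G\neq\{0\}$, so its linear span has dimension $d$ with $1\le d\le n$. Computing determinants in this span, choose $x_1,\dots,x_d\in G$ that maximize $|\det(x_1,\dots,x_d)|$. The maximum is positive, so any $x\in G$ can be written as $x=\sum c_ix_i$.

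Replacing $x_i$ by $x$ multiplies the determinant by $c_i$. Hence $|c_i|\le1$. Since all $x_i\ge0$, we get

$$
x\ \le\ x_1+\dots+x_d\ \le\ nv,\qquad\text{where } v=\frac{x_1+\dots+x_d}{d}\in G. \qquad\square
$$

This proves the first chain in (2). For the usual cones of conic programming, the constant is known exactly.

**Theorem 3** ([15, Theorem 6])**.** *We have $\alpha=1/n$ for the orthant $\mathbb R^n_+$ and for the cone $\mathcal K_n$ of symmetric positive semidefinite $n\times n$ matrices. We have $\alpha=1/2$ for the Lorentz cone in any dimension at least $2$. The same values hold for invertible linear images of these cones.*

A proof is given in Appendix A.

### 3.2 The joint spectral subradius

Let $K'\ne\{0\}$ be a closed convex cone, possibly with empty interior. It is *embedded* in $K$ if all its nonzero vectors lie in $\operatorname{int}K$. If, in addition, both cones are invariant for $\mathcal M$, they form an *invariant pair*.

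**Definition 3.** Let $K'$ be embedded in $K$. Consider the lines that meet $K$ in a segment $[x,y]$ and $K'$ in a segment $[x',y']$, labelled so that $x'\in[x,y']$. We denote by $\beta(K,K')$ the least $\beta\ge1$ such that $|y'-x|\le\beta|x'-x|$ in every such configuration.

This constant is finite (see Remark 1). We use it only through the following alternative.

**Lemma 2.** *Let $K'$ be embedded in $K$ and $\beta=\beta(K,K')$. For any $u,w\in K'$, we have $w\ge u$ or $w\le\beta u$.*

*Proof.* This is clear if $w\ge u$ or $w\le u$, so suppose that neither $w-u$ nor $u-w$ lies in $K$. A closed cone contains the direction of every ray that lies in it. Hence the line through $u$ and $w$ meets $K$ and $K'$ in segments $[x,y]$ and $[x',y']$. Label them so that $x,x',u,w,y',y$ occur in this order. Then

$$
|u-x|\le|w-x|\le|y'-x|\le\beta|x'-x|\le\beta|u-x|,
$$

so $w-x=t(u-x)$ with $1\le t\le\beta$. As $x\ge0$ and $u\ge 0$, we obtain $w=tu-(t-1)x\le\beta u$. $\square$

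**Theorem 4** (cf. [15, Theorem 7])**.** *Let $K,K'$ be an invariant pair for $\mathcal M$, and let $\beta=\beta(K,K')$. Then $\check\sigma\le\check\rho\le\beta\check\sigma$. Moreover,*

$$
Av\ \ge\ \frac{\rho(A)}{\beta}\,v\qquad\text{for all }A\in\mathcal M\text{ and all }v\in K'. \tag{4}
$$

*Proof.* To prove (4), we may assume $\rho(A)>0$ and $v\ne0$, so that $v>0$. Let $0<\lambda<\rho(A)/\beta$. Lemma 1(a), applied to $\{A\}$, rules out $Av\le\beta\lambda v$. Since $\lambda v$ and $Av$ lie in $K'$, Lemma 2 gives $Av\ge\lambda v$. Letting $\lambda\uparrow\rho(A)/\beta$ proves (4).

By (3) and (4), any nonzero $v\in K'$ satisfies $Av\ge(\check\rho/\beta)v$ for all $A\in\mathcal M$. Hence $\check\sigma\ge\check\rho/\beta$. $\square$

This completes the proof of (2).

**Remark 1.** The constant in Lemma 2 is optimal. Suppose the alternative holds with some $b\ge1$ in place of $\beta$, and take a line as in Definition 3 with $x'\ne y'$. No ray of this line lies in $K$, so $y'\not\ge x'$. Therefore $x'>0$ and $y'\le bx'$. Writing $y'-x=t(x'-x)$ with $t>1$, we get $(t-1)x\ge(t-b)x'$. Since $x\in\partial K$, this forces $t\le b$. Thus $\beta\le b$, and by rescaling $u$ we find

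$$
\beta=\sup_{u,w\in K'\setminus\{0\}}\ \frac{\min\{s:\ w\le su\}}{\max\{s:\ w\ge su\}} .
$$

The supremum is finite because the unit vectors of $K'$ form a compact subset of $\operatorname{int}K$. The formula says that $\ln\beta$ is the diameter of $K'$ in Hilbert's projective metric on $K$ (see Birkhoff [4]). In that language, (4) is a consequence of the classical Collatz–Wielandt bounds for a single matrix.

## 4 Computing the joint spectral quantities

The sets $\mathcal M_k$ inherit the invariant cones of $\mathcal M$. By (1), their joint spectral radius and subradius are $\hat\rho(\mathcal M)^k$ and $\check\rho(\mathcal M)^k$. Applying Theorem 1, Lemma 1(b), (3) and (4) to $\mathcal M_k$, we recover the convergence rates of [15], with one extra term.

**Corollary 1.** *If $K$ is invariant for $\mathcal M$, then for every $k\ge1$,*

$$
\alpha(K)\,\hat\sigma(\mathcal M_k)\ \le\ \hat\rho(\mathcal M)^k\ \le\ \hat\sigma(\mathcal M_k).
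$$

*If $K,K'$ is an invariant pair, then also*

$$
\check\sigma(\mathcal M_k)\ \le\ \check\rho(\mathcal M)^k\ \le\ \min_{B\in\mathcal M_k}\rho(B)\ \le\ \beta(K,K')\,\check\sigma(\mathcal M_k).
$$

So, given an invariant pair, the number $\min_{B\in\mathcal M_k}\rho(B)^{1/k}$ also approximates $\check\rho$ within the factor $\beta^{1/k}$.

When $K'$ has a natural central vector, choosing it as $v$ can improve the constant. For $c\ge1$, let $\mathbb R^n_{+,c}$ consist of the nonnegative vectors whose largest entry is at most $c$ times the smallest. Define $\mathcal K_{n,c}\subset\mathcal K_n$ in the same way, with eigenvalues in place of entries. For both pairs, the constant obtained in [15, Proposition 5] is $\beta=c^2$.

**Proposition 1.** *If $(\mathbb R^n_+,\mathbb R^n_{+,c})$ or $(\mathcal K_n,\mathcal K_{n,c})$ is an invariant pair for a nonempty compact set $\mathcal M$ of linear operators, then $\check\rho\le c\,\check\sigma$.*

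*Proof.* Let $v$ be the all-ones vector $\mathbf 1$ in the first case and the identity matrix in the second. For $A\in\mathcal M$, the point $Av$ lies in the inner cone, so $\mu v\le Av\le c\mu v$ for some $\mu\ge0$. By (3) and Lemma 1(a), $\check\rho\le\rho(A)\le c\mu$. Hence $Av\ge(\check\rho/c)v$. $\square$

**Example 1.** For the orthant, $c$ is the best constant that does not depend on $n$. We adapt [15, Example 1]. Let $A_j=a_j\mathbf 1^T$ for $j=1,\dots,n$, where $a_j$ has $j$th entry $1$ and all other entries $c$. These matrices preserve both cones. Since $A_iA_j=(1+(n-1)c)A_i$, we have $\check\rho=1+(n-1)c$.

If a nonzero $v\ge0$ satisfies $A_jv\ge\lambda v$ for all $j$, then $\mathbf 1^Tv\ge\lambda v_j$ for all $j$. Summing over $j$ gives $\lambda\le n$. Thus $\check\rho/\check\sigma\ge c-(c-1)/n$, which tends to $c$ as $n\to\infty$.

## 5 Conclusion

The relations (2) reduce to two facts about the order defined by a cone. First, a compact subset of the cone is dominated by a sum of at most $n$ of its own points. Second, any two vectors $u,w$ of an embedded cone satisfy $w\ge u$ or $w\le\beta u$.

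Proposition 1 shows that $\beta$, although optimal in the second fact, need not be optimal in the inequality $\check\rho\le\beta\check\sigma$. We have not determined the best constant in that inequality for a general pair of cones.

## A Proof of Theorem 3

Definition 2 is invariant under invertible linear maps. We write the Lorentz cone as $\{(t,z):|z|\le t\}$.

*Upper bounds.* For $\mathbb R^n_+$, let $G$ be the convex hull of the basis vectors $e_i$. If $v\in G$ and $v\ge\alpha e_i$ for all $i$, then $1=\sum v_i\ge n\alpha$. For $\mathcal K_n$, use the matrices $e_ie_i^T$ in the same way.

For the Lorentz cone, let $G$ be the segment with endpoints $(1,\pm z)$, where $|z|=1$. If $v=(1,sz)$ dominates both points $\alpha(1,\pm z)$, then $1-\alpha\ge|s|+\alpha$. Hence $\alpha\le1/2$.

*Lower bounds.* Theorem 2 covers the orthant. For the other two cones we use the variational argument familiar from John's ellipsoid theorem [12]. It suffices to treat $G\subset\operatorname{int}K$. For general $G$, apply this case to $G+\varepsilon e$ with $e>0$, and take a limit point of the resulting vectors $v$ as $\varepsilon\downarrow0$.

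For $\mathcal K_n$, let $V$ maximize the determinant on $G$. The map $X\mapsto V^{-1/2}XV^{-1/2}$ is an automorphism of the cone and multiplies determinants by a positive constant, so we may assume $V=I$. For $X\in G$, maximality and convexity give

$$
0\ \ge\ \frac{d}{ds}\Big|_{s=0}\det\big(I+s(X-I)\big)=\operatorname{tr}X-n .
$$

The eigenvalues of $X$ are nonnegative, so each is at most $n$. Thus $X\le nV$.

For the Lorentz cone, let $v$ maximize $p(t,z)=t^2-|z|^2$ on $G$. After a Lorentz transformation and a dilation, we may assume $v=(1,0)$. For $x=(t,z)\in G$, the derivative of $p(v+s(x-v))$ at $s=0$ equals $2(t-1)$ and is nonpositive. Hence $|z|\le t\le2-t$, which gives $x\le2v$. $\square$
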